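# Counting Visible Pixels: A Universal Forgetting Law for Masked Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMAGE transfers client knowledge through a variational generator that must reconstruct a whole image from its visible patches. We ask what such a generator forgets, and what survives when its samples train the next generator. For linear generators, we prove that the long-run rates depend neither on the data nor on the geometry of the masks. Let $\pi_k$ be the probability that at least $k$ coordinates are visible. For every mask distribution and almost every data covariance, in the limit of small KL weight, the $k$-th principal variance after $t$ generations is asymptotic to a constant times $\pi_k^t$. If $\pi_k=0$, it vanishes doubly exponentially. With a small positive KL weight $\beta$, the component survives for order $1/\beta$, $\log(1/\beta)$ or $\log\log(1/\beta)$ generations, according as $\pi_k=1$, $0<\pi_k<1$ or $\pi_k=0$. With a finite synthetic budget, we determine every Lyapunov exponent for every initial generator: the effects of masking and sampling add exactly. We also show how a server can undo the masking bias of a full-rank generator.

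## 1 Introduction

Federated learning lets clients contribute to a shared model while their data stay local. One way to contribute is to upload a generator. FedMAGE (Anonymous, 2027) does so for masked image modeling, and refines the global model on samples from the uploaded generators.

Its generator has an unusual feature. Because it shares an encoder with the masked autoencoder, it sees only the visible patches, although its target is the complete image (Eq. 9 of that paper). The accompanying theory studies a different generator, which sees the complete input, and assumes that synthetic second moments are nearly correct (Assumption A.5). The effect of the mask on the generated distribution is therefore left open.

This effect accumulates when knowledge is passed on more than once. FedMAGE retrains its generators on real data in each round. However, a client may leave, or a regional server may summarize its synthetic data for a higher-level server. A masked generator is then trained on the output of another. Each mask discards whatever cannot be predicted from the visible coordinates, so one might expect the outcome to depend on the correlations in the data and on where the masks fall. This leads to our question:

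*Which components of a client's data survive repeated masked generation, and for how long?*

We answer it for linear generators and arbitrary mask distributions. Training moves the latent subspaces revealed by the different masks. We show that these subspaces almost always become nested, so that eventually any $k$ visible coordinates reveal the same $k$ latent directions. From then on, only the number of visible coordinates matters.

Our contributions are as follows:

- We prove the law $\lambda_k\sim a_k\pi_k^t$ on an open set of covariances of full measure. We also find the lifetime of every component at small KL weight, including its leading constant (Theorem 3.2).
- For finite synthetic budgets, we obtain all almost-sure decay rates, with no exceptional initial generators (Theorem 3.3).
- We show that masking can violate the consistency assumption of FedMAGE in its own data model. For full-rank generators, a server-side correction restores the assumption exactly (Sections 4 and 5).

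## 2 Related Work

### 2.1 Masked and Variational Autoencoders

The optima of linear variational autoencoders are understood through probabilistic PCA (Tipping & Bishop, 1999; Lucas et al., 2019; Wang & Ziyin, 2022). Proposition 3.1 adapts that calculation to masked inputs. Bisulco et al. (2025) relate the features of a linear masked autoencoder to spatial correlations, patch size and mask ratio. Medina Moreira et al. (2026) analyze feature recovery and mask resampling. These works concern a single fit. We show that the dependence on correlations and mask geometry disappears from the rates under repeated fitting.

### 2.2 Recursive Training

Gaussian models collapse when refitted to finitely many of their own samples (Shumailov et al., 2024; Alemohammad et al., 2024). Bertrand et al. (2024) and Suresh et al. (2024) bound the rate. Without masks, the recursion is a product of independent Gaussian matrices, whose exponents go back to Newman (1986). Deterministic sources of drift include regularization (Mobahi et al., 2020) and truncation of a diffusion (Khelifa et al., 2026). Masking gives a nonlinear matrix recursion that moves eigenvectors as well as eigenvalues. To our knowledge, its decay spectrum has not been determined before.

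### 2.3 Dynamics of Subspaces

Our Lyapunov function is the fusion frame potential of Casazza & Fickus (2009), whose minimizers and gradient descent were studied by Massey et al. (2010) and Needham & Shonkwiler (2022). Our iteration increases it, and runs in the opposite direction to the whitening iteration of Tyler (1987). With one visible coordinate, it is an uncentered relative of iterated correlation (Breiger et al., 1975).

We borrow the convergence argument of Absil et al. (2005) and the saddle-avoidance strategy of Lee et al. (2019). The latter does not apply directly, because the configurations arising from generators generally form a null set among all configurations. The main step is to find an unstable direction that a change of generator can realize.

## 3 Theoretical Analysis of Masked Generation

We first describe one generation and then state the long-run laws.

### 3.1 Problem Setup

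**Masks.** The visible set $S\subseteq[d]$ is independent of the data. It takes values in a family $\mathcal F$ with probabilities $w_S>0$. We assume only that every coordinate is sometimes visible. Put
$$\pi_k=\Pr(|S|\ge k),\qquad s=\max_{S\in\mathcal F}|S|,\qquad w_*=\min_{S\in\mathcal F}w_S,\qquad q=\min_j\Pr(j\in S)>0 .$$
Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed in decreasing order, and $^+$ denotes the pseudoinverse.

**One generation.** Let $x\in\mathbb R^d$ have any distribution with second moment $\Sigma$. The decoder is $V\in\mathbb R^{d\times c}$, with $c\le d$. The encoder knows the mask and outputs $z\sim\mathcal N(W_Sx_S,\Gamma_S)$, with $\Gamma_S$ positive diagonal. The linear version of FedMAGE's generative loss is
$$\mathbb E\|Vz-x\|^2+\beta\,\mathbb E\,D_{\rm KL}\big(\mathcal N(W_Sx_S,\Gamma_S)\,\|\,\mathcal N(0,I_c)\big).\tag{1}$$
Synthetic samples are $Vz$ with $z\sim\mathcal N(0,I_c)$. Define
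$$T(\Sigma)=\sum_Sw_S\,\Sigma_{:,S}\,\Sigma_{SS}^{+}\,\Sigma_{S,:}.\tag{2}$$
For $C=\sum_k\lambda_ku_ku_k^\top$, let $\mathrm{Shr}_\beta(C)=\sum_{k\le c}(\lambda_k-\beta/2)_+u_ku_k^\top$, with ties broken arbitrarily.

**Proposition 3.1 (One Generation).** *For $\beta>0$, every minimizer of (1) satisfies $VV^\top=\mathrm{Shr}_\beta(T(\Sigma))$. For centered Gaussian data, this remains true if the encoder's mean and variances are arbitrary functions of $(S,x_S)$.*

**Repeated generation.** Starting from client data with second moment $\Sigma_0\succ0$, train each generator on the distribution produced by its predecessor:
$$\Sigma_{t+1}=\mathrm{Shr}_\beta(T(\Sigma_t)).\tag{3}$$
The case $\beta=0$ is the limit of small KL weight. Since $T$ is linear in the mask distribution, this case also covers clients with different masking policies that train on one broadcast generator and pool their samples.

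### 3.2 The Number of Visible Coordinates Determines the Rates

**Theorem 3.2 (Universal Forgetting Law).** *Fix any mask distribution and any $c\le d$. There is an open set $\mathcal G$ of full Lebesgue measure in the positive definite cone such that the following hold for all $\Sigma_0\in\mathcal G$ and $k\le c$.*

1. *For $\beta=0$, there are positive constants $a_k,b_k$ such that, as $t\to\infty$,*
$$\lambda_k(\Sigma_t)=\begin{cases}(a_k+o(1))\,\pi_k^{\,t},&\pi_k>0,\\ \exp(-b_k2^t+O(t)),&\pi_k=0.\end{cases}$$
2. *As $\beta\downarrow0$, the lifetime $\ell_k=\min\{t:\lambda_k(\Sigma_t)=0\}$ satisfies*
$$\ell_k=\begin{cases}(2a_k+o(1))/\beta,&\pi_k=1,\\ \log(1/\beta)/\log(1/\pi_k)+O(1),&0<\pi_k<1,\\ \log_2\log(1/\beta)+O(1),&\pi_k=0.\end{cases}$$

*Constants may depend on $\Sigma_0$, $c$ and the mask distribution.*

Some covariances are exceptional (Section 5). Finite sampling removes the exceptions. Let $\psi$ be the digamma function.

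**Theorem 3.3 (Finite Synthetic Budget).** *Let $\Sigma_1\succeq0$ be any matrix of rank $c$, and let $B\ge c$. Set $\Sigma_{t+1}=T(\widehat\Sigma_t)$, where $\widehat\Sigma_t$ is the empirical second moment of $B$ fresh samples from $\mathcal N(0,\Sigma_t)$. Almost surely, for every $k\le c$,*
$$\lim_{t\to\infty}\frac{\log\lambda_k(\Sigma_t)}t=\log\Pr\big(\operatorname{rank}(\Sigma_1)_{SS}\ge k\big)+\psi\Big(\frac{B-k+1}2\Big)-\log\frac B2,$$
*with $\log0=-\infty$. The probability equals $\pi_k$ whenever all $c\times c$ principal minors of $\Sigma_1$ are positive, and in particular for every $\Sigma_1\succ0$.*

There is also a monotonicity statement that holds at every generation and for all data.

**Proposition 3.4 (Monotone Retention).** *Let $\beta=0$ and let $\Sigma_0\succ0$ be arbitrary. For $t\ge1$, let $\mu_1(t)\ge\dots\ge\mu_c(t)$ be the nonzero eigenvalues of $\Sigma_t^+\Sigma_{t+1}$. Each sum $\sum_{j\le k}\mu_j(t)$ is nondecreasing in $t$ and is at most $\sum_{j\le k}\pi_j$. Moreover, $\lambda_k(\Sigma_t)^{1/t}\to\lim_t\mu_k(t)$.*

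**Proof Sketch.** Write $\Sigma=VV^\top$, and let $P_S$ project onto the span of the visible rows of $V$. One generation moves all these subspaces by $M^{1/2}$, where $M=\mathbb EP_S$. The potential $\operatorname{tr}M^2$ increases enough to force convergence. At any limit that is not nested, the derivative of the iteration has an expanding eigenvector induced by a linear change of latent coordinates. Almost every generator therefore reaches a nested limit, where $M$ has eigenvalues $\pi_k$. A local contraction estimate gives the sharp rates and tolerates both shrinkage and sampling noise. Full proofs are in Appendix A.3.

These results have two consequences for generative coordination. First, for $\Sigma_0\in\mathcal G$ and $\beta=0$, the limiting rank is $\min(c,\min_S|S|)$. The smallest visible set fixes it, however rarely that set occurs. Second, reconstruction quality does not reveal the loss. For $t\ge1$, the relative squared reconstruction error is $1-\operatorname{tr}\Sigma_{t+1}/\operatorname{tr}\Sigma_t$, which tends to $1-\pi_1$. If some coordinate is always visible, this error tends to zero even when all but one component disappear.

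## 4 Undoing the Mask at the Server

Although $T$ removes variance, it does not destroy information about the second moment. Its inverse solves a Riccati-type equation, which we treat by the monotone iteration familiar from filtering with intermittent observations (Sinopoli et al., 2004).

**Proposition 4.1 (Exact Inversion).** *The map $T$ is a diffeomorphism of the positive definite cone. If $C=T(\Sigma)$, the iteration*
$$X_0=C,\qquad X_{j+1}=C+X_j-T(X_j)$$
*satisfies $0\preceq\Sigma-X_j\preceq\big(1-q/\operatorname{cond}(\Sigma)\big)^{j+1}\Sigma$.*

Suppose client $i$ has second moment $\Sigma^{(i)}$ and uploads an optimal decoder $V_i$ of rank $d$. The server can then compute
$$\Sigma^{(i)}=T^{-1}\big(V_iV_i^\top+\tfrac\beta2I\big).$$
Sampling from these corrected matrices satisfies FedMAGE's Assumption A.5 with zero error and needs no further communication. By the same identity, masking does not conceal the client's second moment.

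## 5 Worked Examples

**Common Masking Policies.** Theorem 3.2 gives the following rates.

| Visible set | Rate $\pi_k$ |
|---|---|
| Coordinates hidden independently with probability $p$ | $\Pr(\mathrm{Bin}(d,1-p)\ge k)$ |
| Patches of size $b$ hidden independently with probability $p$ | $\Pr(\mathrm{Bin}(d/b,1-p)\ge k/b)$ |
| Exactly $s$ coordinates, scattered or contiguous | $\mathbf 1\{k\le s\}$ |
| Size uniform on $\{1,\dots,d\}$ | $(d-k+1)/d$ |

**Two Pixels.** Take equal variances, correlation $\rho\in[0,1)$, and independent masking with probability $p\in(0,1)$. Direct evaluation of (2) gives
$$\frac{\lambda_1'}{\lambda_1}=(1-p)(1+p\rho),\qquad\frac{\lambda_2'}{\lambda_2}=(1-p)(1-p\rho),\qquad\rho'=\frac{(1+p)\rho}{1+p\rho^2}.$$
Every $\rho>0$ tends to $1$, and the ratios tend to $\pi_1=1-p^2$ and $\pi_2=(1-p)^2$. The value $\rho=0$ is exceptional.

**Sampling Noise Can Slow Collapse.** Take $c=d$, $\beta=0$, $\Sigma_0=I$, and a uniformly random visible set of size $s<d$. The population recursion gives $\Sigma_t=(s/d)^tI$. With a finite budget $B\ge d$, component $k\le s$ instead has exponent $\psi(\frac{B-k+1}2)-\log\frac B2$, which is asymptotic to $-k/B$. Thus the limits $t\to\infty$ and $B\to\infty$ do not commute.

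**FedMAGE's Data Model.** For independent coordinates and independent masking with probability $p$, identity (5) below gives
$$\Sigma-T(\Sigma)\succeq p\operatorname{Diag}(\operatorname{Var}x_j).$$
The dominant-class distributions in that paper have independent coordinates. In its notation, each semantic coordinate has variance at least $\tau^2/4$ on $N-1$ clients, and the semantic strength is $S_d\sim\tau^2/4$. Generators trained by (1) therefore have consistency error at least $(p-o(1))S_d$ after one generation, for every $c$ and $\beta$. Assumption A.5 requires $o(S_d)$.

## 6 Conclusion

Under repeated masked linear generation, the $k$-th principal variance is generically retained at a rate equal to the probability of seeing at least $k$ coordinates. KL regularization turns these rates into three scales of lifetime, and finite sampling adds an explicit term to each exponent. Whether a similar law holds for nonlinear decoders remains open.

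## 7 AI Use Statement

This manuscript, including its proofs, was produced by an AI system. No numerical experiments were run.

## A Appendix

### A.1 Discussions

**Scope and Limitations.** The decoder is linear, training is exact, and no real data re-enter the chain. The asymptotics hold at fixed dimension, and we do not bound the time needed to reach them. The law also identifies a safe regime: if $c\le\min_S|S|$, then every $\pi_k$ with $k\le c$ equals one. FedMAGE's default of 128 latent variables lies in this regime. The exponential losses concern larger generators and policies that sometimes show very little. The one-generation bias in Section 5 applies to every $c$.

### A.2 Complete Problem Setup

**Views.** It is useful to allow masks that are not coordinate subspaces. A *view system* is a family of subspaces $(E_S)_{S\in\mathcal F}$ spanning a Euclidean space, with weights $w_S$. Let $n_S=\dim E_S$, and let the columns of $J_S$ be an orthonormal basis of $E_S$. For such a system, define
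$$T(\Sigma)=\sum_Sw_S\Sigma J_S(J_S^\top\Sigma J_S)^+J_S^\top\Sigma,\qquad\pi_k=\Pr(n_S\ge k),\qquad s=\max_S n_S.$$
Coordinate masks are the case $E_S=\mathbb R^S$. Throughout, $\gamma=\beta/2$, matrix inner products are Frobenius, and $\|\cdot\|$ on matrices is the operator norm.

**Cited Facts.**

- **(F1)** For symmetric $d\times d$ matrices, $\operatorname{tr}(XY)\ge\sum_k\lambda_k(X)\lambda_{d+1-k}(Y)$. Equality holds exactly when a common eigenbasis realizes these opposite orders (Theobald, 1975).
- **(F2)** A $C^1$ function on $\mathbb R$ induces a $C^1$ map on symmetric matrices (Bhatia, 1997, §V.3).
- **(F3)** If $\Psi$ is real analytic on a compact analytic Riemannian manifold, then near any level set $\{\Psi=y\}$ we have $|\Psi-y|^\vartheta\le C\|\nabla\Psi\|$ for some $C$ and $\vartheta\in(0,1)$. This is the inequality of Łojasiewicz (1965), applied on a finite cover.
- **(F4)** Let $\Xi$ be the empirical second moment of $B\ge c$ standard Gaussian vectors in $\mathbb R^c$. It has positive density on the positive definite cone, and its eigenbasis can be taken Haar distributed and independent of its eigenvalues. Its leading principal minors satisfy $\det\Xi_{[k]}/\det\Xi_{[k-1]}\sim\chi^2_{B-k+1}/B$ (Muirhead, 1982, §3.2).

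### A.3 Theory Results

**Lemma A.1 (Corresponding to Proposition 3.1).** *Minimizers of (1) satisfy $VV^\top=\mathrm{Shr}_\beta(T(\Sigma))$, also for unrestricted encoders when the data are centered Gaussian.*

*Proof.* Let $\hat x=\Sigma_{:,S}\Sigma_{SS}^+x_S$. Then $\mathbb E\hat x\hat x^\top=T(\Sigma)$. Given $S$, the residual $x-\hat x$ is orthogonal to linear functions of $x_S$. In the Gaussian case it is centered and independent of $x_S$. For encoder mean $\nu$ and covariance $\Gamma$, the loss is therefore a constant plus
$$\mathbb E\big[\|\hat x-V\nu\|^2+\gamma\|\nu\|^2\big]+\mathbb E\big[\operatorname{tr}((V^\top V+\gamma I)\Gamma)-\gamma\log\det\Gamma\big].$$
The pointwise minimizers are $\nu=(V^\top V+\gamma I)^{-1}V^\top\hat x$ and $\Gamma=\gamma(V^\top V+\gamma I)^{-1}$. The first is linear in $x_S$. The second is diagonal after a rotation of $V$ that preserves $C=VV^\top$.

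Up to a constant and a factor $\gamma$, the remaining objective is
$$\operatorname{tr}\big(T(\Sigma)(C+\gamma I)^{-1}\big)+\log\det(C+\gamma I).$$
By (F1), an optimal $C$ shares an ordered eigenbasis with $T(\Sigma)$. For $k\le c$, its $k$-th eigenvalue minimizes $\lambda_k(T(\Sigma))/(y+\gamma)+\log(y+\gamma)$ over $y\ge0$. The unique minimizer is $(\lambda_k(T(\Sigma))-\gamma)_+$. ∎

**Lemma A.2 (Latent Form).** *Let $V$ have full column rank. Let $P_S(V)$ project onto $V^\top E_S$, let $M(V)=\sum_Sw_SP_S(V)$, and let $T^V$ be the operator of the view system $(V^\top E_S)$. Then $0\prec M(V)\preceq I$ and, for $A\succ0$,*
$$T(VV^\top)=VM(V)V^\top,\qquad T(VAV^\top)=V\,T^V(A)\,V^\top.\tag{4}$$
*The derivative of $T^V$ at $I$ is invertible.*

*Proof.* The subspaces $V^\top E_S$ span the latent space, so $M(V)\succ0$. For $Y=V^\top J_S$, we have $Y(Y^\top Y)^+Y^\top=P_S(V)$. This gives the first identity, which is the usual projection form of a Nyström approximation (Tropp et al., 2017). Applying it to $VA^{1/2}$ for $T$ and to $A^{1/2}$ for $T^V$ gives the second.

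The derivative sends a symmetric $\Delta$ to $\sum_Sw_S(\Delta P_S+P_S\Delta-P_S\Delta P_S)$. Its inner product with $\Delta$ is at least $\operatorname{tr}(M\Delta^2)$, which is positive for $\Delta\ne0$. ∎

In particular, $T(\Sigma)\preceq\Sigma$, and $T$ preserves the range of $\Sigma$.

**Lemma A.3 (Corresponding to Proposition 4.1).** *For coordinate masks, $T$ is a diffeomorphism of the positive definite cone, and the inversion iteration has the stated rate.*

*Proof.* Put $R(X)=X-T(X)$. Then
$$v^\top R(X)v=\sum_Sw_S\min_{u\in\mathbb R^S}(v-u)^\top X(v-u).\tag{5}$$
Hence $R$ is monotone and positively homogeneous, and $R(I)\preceq(1-q)I$. For any $C\succ0$, the sequence $X_{j+1}=C+R(X_j)$ increases from $C$ and is bounded by $\|C\|I/q$. Its limit solves $T(X)=C$, so $T$ is onto.

For any nonzero $\Sigma\succeq0$, the columns of $\Sigma_{S,:}$ lie in the range of $\Sigma_{SS}$, and $\Sigma_{SS}\preceq\lambda_1(\Sigma)I$. Thus
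$$T(\Sigma)\succeq q\,\Sigma^2/\lambda_1(\Sigma).\tag{6}$$
Now let $\Sigma\succ0$ be any solution of $T(\Sigma)=C$. By (6), $C\succeq\mu\Sigma$ with $\mu=q/\operatorname{cond}(\Sigma)$. Induction gives $X_j\preceq\Sigma$. If $X_j\succeq(1-\delta)\Sigma$ with $\delta\in[0,1]$, then
$$X_{j+1}\succeq C+(1-\delta)(\Sigma-C)\succeq\big(1-\delta(1-\mu)\big)\Sigma.$$
This proves the rate, and hence uniqueness. Finally, $T$ is smooth on the cone and has invertible derivative by Lemma A.2. ∎

**The subspace iteration.** Fix dimensions $n_S\le c$. Let $\mathcal M$ be the compact analytic manifold of tuples $P=(P_S)$ of orthogonal projectors on $\mathbb R^c$ with these ranks. Their ranges need not span $\mathbb R^c$. Write
$$Q_S=I-P_S,\qquad M=\sum_Sw_SP_S,\qquad G=M^{1/2}.$$
Let $g\cdot P$ be the tuple with ranges $g\operatorname{ran}P_S$. Since $M\succeq w_SP_S$, operator monotonicity of the square root gives $G\succeq\sqrt{w_S}P_S$. Hence $G$ is injective on each range, and
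$$F(P)=G\cdot P$$
is defined on all of $\mathcal M$. By (4), one generation at $\beta=0$ replaces a rank-$c$ decoder $V$ by $\Theta(V)=VM(V)^{1/2}$, and $P(\Theta(V))=F(P(V))$.

**Lemma A.4 (Global Convergence).** *The map $F$ is $C^1$. Every orbit converges to a tuple in which each $P_S$ commutes with $M$.*

*Proof.* Let $Z$ be the block row with blocks $\sqrt{w_S}P_S$, so that $ZZ^\top=M$. Applying the $C^1$ function $x|x|$ to $\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$ gives a matrix with upper right block $GZ$. By (F2), each $GP_S$ is $C^1$ in $P$, even where $M$ is singular. It has constant rank, so the projector onto its range is also $C^1$.

Put $\Psi=\operatorname{tr}M^2$ and $D^2=\sum_Sw_S\|Q_SMP_S\|_F^2$. Fix $S$, and let $J$ be an orthonormal basis of $\operatorname{ran}P_S$. Then $F(P)_S=GJ(J^\top MJ)^{-1}J^\top G$. Since $J^\top M^2J=(J^\top MJ)^2+J^\top MQ_SMJ$ and $M\preceq I$,
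$$\operatorname{tr}(MF(P)_S)\ge\operatorname{tr}(MP_S)+\|Q_SMP_S\|_F^2.$$
Summing and using convexity of the squared norm gives
$$\Psi(F(P))-\Psi(P)\ge2D^2.\tag{7}$$

Next put $Y=Q_SGJ$. Then $Q_SMJ=Y(J^\top GJ)+(Q_SGQ_S)Y$. Taking the inner product with $Y$ shows that $\|Q_SMJ\|_F\ge\sqrt{w_S}\|Y\|_F$. Therefore
$$\|F(P)_S-P_S\|_F=\sqrt2\,\|Y(J^\top MJ)^{-1/2}\|_F\le\frac{\sqrt2}{w_S}\|Q_SMP_S\|_F.$$
So the step length is $O(D)$.

Tangent vectors have the form $\dot P_S=Y_S+Y_S^\top$ with $Y_S=Q_SY_SP_S$, and $\dot\Psi=4\sum_Sw_S\langle Q_SMP_S,Y_S\rangle$. Thus $\|\nabla\Psi\|=O(D)$.

Along an orbit, $\Psi_t$ increases to a limit $\Psi_\infty$. Put $e_t=\Psi_\infty-\Psi_t$. If $e_t=0$, then $D_t=0$ and the orbit has stopped. Otherwise concavity, (7) and (F3) give, for large $t$ and some $C'>0$,
$$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge2(1-\vartheta)e_t^{-\vartheta}D_t^2\ge C'D_t.$$
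Hence $\sum_tD_t<\infty$. The orbit converges, and $D=0$ at its limit. ∎

Call a tuple *nested* if its ranges are totally ordered by inclusion. For a nested tuple, $\lambda_k(M)=\Pr(n_S\ge k)$, and $\operatorname{ran}P_S$ is spanned by the top $n_S$ eigenvectors of $M$. Let $\mathcal V$ be the open, full-measure set of $d\times c$ matrices whose $c\times c$ minors are all nonzero. On $\mathcal V$, the rank of $P_S(V)$ is $\min(|S|,c)$.

**Lemma A.5 (Almost Every Limit Is Nested).** *For almost every $V\in\mathcal V$, the limit of $F^t(P(V))$ is nested.*

*Proof.* Let $P^*$ be a tuple that commutes with its $M$ and is not nested. It is a fixed point of $F$.

**Step 1: an expanding direction induced by a matrix.** Let $H_1,\dots,H_m$ be the eigenspaces of $G$ for its positive eigenvalues $g_1>\dots>g_m$. Their sum $H$ contains every range. For a linear map $X$ on $H$, extended by zero, the curve $e^{uX}\cdot P^*$ has tangent $Y(X)=(Q_SXP_S)_S$. Let $\mathcal Y$ be the space of these tangents.

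The ranges stay in $H$ along this curve, and $G$ is invertible on $H$. Working there, the image of the curve under $F$ is $(G_ue^{uX}G^{-1})\cdot P^*$, where $G_u$ is the value of $G$ at time $u$. Hence $DF$ preserves $\mathcal Y$ and sends $Y(X)$ to $Y'=Y(GXG^{-1}+\dot GG^{-1})$. Here
$$G\dot G+\dot GG=\dot M(Y):=\sum_Sw_S(Y_S+Y_S^\top).$$
In blocks with respect to the spaces $H_a$, this reads
$$Y'_{S,ab}=\frac{g_a}{g_b}Y_{S,ab}+\frac{Q_S\dot M(Y)_{ab}P_S}{g_b(g_a+g_b)}.$$
Give $\mathcal Y$ the inner product
$$\langle Y,\tilde Y\rangle_*=\sum_{S,a,b}w_S\,g_b(g_a+g_b)\langle Y_{S,ab},\tilde Y_{S,ab}\rangle.$$
Then
$$\langle Y'-Y,\tilde Y\rangle_*=\sum_{S,a,b}w_S(g_a^2-g_b^2)\langle Y_{S,ab},\tilde Y_{S,ab}\rangle+\tfrac12\langle\dot M(Y),\dot M(\tilde Y)\rangle.\tag{8}$$
This expression is symmetric, so $DF$ is self-adjoint on $\mathcal Y$.

Each range is the sum of its intersections with the $H_a$. Since the tuple is not nested, some range is not of the form $H_1\oplus\dots\oplus H_j$ with $j\ge0$. For that $S$, there are $a\le b$ and unit vectors $v\in H_a\cap\ker P_S$ and $v'\in H_b\cap\operatorname{ran}P_S$. Evaluate (8) at $\tilde Y=Y=Y(X)$ as follows.

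- If $a<b$, take $X=vv'^\top$. Only the block $(a,b)$ occurs, and $Y_S\ne0$. The first term is positive and the second is nonnegative.
- If $a=b$, take $X=vv'^\top+v'v^\top$. The first term is zero. The second is positive, because $\langle X,\dot M(Y)\rangle=2\sum_{S'}w_{S'}\|Y_{S'}\|_F^2>0$.

Thus $DF(P^*)$ has an eigenvector $Y(X_*)\in\mathcal Y$ with eigenvalue greater than one.

**Step 2: few decoders stay near $P^*$.** In a chart centered at $P^*$, split the space into the invariant subspaces of $DF(P^*)$ for eigenvalues of modulus $>1$ and $\le1$. Choose norms and $\delta>0$ so that the derivative expands the first by at least $1+3\delta$ and has norm at most $1+\delta$ on the second. Use the maximum of the two norms. Take an open ball $\mathcal O$ on which $F-DF(P^*)$ is $\delta$-Lipschitz.

Call a nonzero vector *steep* if its first component is at least as large as its second. If two points of $\mathcal O$ have a steep difference, so do their images, and its norm grows by a factor of at least $1+2\delta$. Let $\mathcal K$ be the Borel set of points whose entire forward orbit lies in $\mathcal O$. Since $\mathcal O$ is bounded, no two points of $\mathcal K$ have a steep difference.

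The flow $P\mapsto e^{uX_*}\cdot P$ is smooth on $\mathcal M$, and its velocity at $P^*$ is a nonzero vector in the expanding subspace. Shrink $\mathcal O$ so that the velocity on $\mathcal O$ differs from this vector by at most a third of its norm. Distinct points of a flow segment inside $\mathcal O$ then have a steep difference. For each $P$, the set $\{u:e^{uX_*}\cdot P\in\mathcal K\}$ therefore consists of isolated points and is countable.

Let $\mathcal B=\{V\in\mathcal V:P(V)\in\mathcal K\}$. Since $P(Vg^\top)=g\cdot P(V)$, Fubini's theorem shows that $\mathcal Be^{-uX_*^\top}$ is null for almost every $u$. Hence $\mathcal B$ is null.

**Step 3: pulling back.** We claim that the smooth map $\Theta:\mathcal V\to\mathcal V$ is a local diffeomorphism. Suppose $\dot VG+V\dot G=0$. Then $\dot V=VX$ with $XG=-\dot G$ symmetric. Differentiating $\Theta\Theta^\top=T(VV^\top)$ and applying Lemma A.2 gives $X+X^\top=0$. Thus $XG+GX=0$, and $G\succ0$ forces $X=0$. This proves the claim, so preimages of null sets under $\Theta$ are null.

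Countably many of the balls $\mathcal O$ cover all commuting tuples that are not nested. If the limit for $V$ is such a tuple, then some $\Theta^t(V)$ lies in one of the corresponding sets $\mathcal B$. These $V$ form a null set. ∎

**Lemma A.6 (Corresponding to Proposition 3.4).** *Let $V_1$ have rank $c$, and put $V_{t+1}=\Theta(V_t)$, $\Sigma_t=V_tV_t^\top$ and $M_t=M(V_t)$. The sums $\sum_{j\le k}\lambda_j(M_t)$ are nondecreasing and at most $\sum_{j\le k}\pi_j$. Moreover, $\lambda_k(\Sigma_t)^{1/t}\to\lambda_k(M_\infty)$, where $M_\infty=\lim_tM_t$.*

By (4), the eigenvalues of $M_t$ are the numbers $\mu_j(t)$ of Proposition 3.4.

*Proof.* Work in an ordered eigenbasis of $M_t$. Write $N=\frac12\log M_t=\operatorname{diag}(h_i)$ and $\Pi=\operatorname{diag}(\chi_i)$, where $\chi_i=\mathbf 1\{i\le k\}$. A projector $P$ moved by $e^{uN}$ satisfies $\dot P=NP+PN-2PNP$. Hence
$$\frac{d}{du}\operatorname{tr}(\Pi P)=\sum_{i,j}P_{ij}^2(\chi_i-\chi_j)(h_i-h_j)\ge0.$$
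Integrating over $u\in[0,1]$ and averaging over masks gives $\operatorname{tr}(\Pi M_{t+1})\ge\operatorname{tr}(\Pi M_t)$. Ky Fan's maximum principle gives monotonicity. The upper bound follows from $\operatorname{tr}(\Pi P_S)\le\min(k,|S|)$.

The limit $M_\infty$ exists by Lemma A.4. The invertible matrices $N_t=\wedge^kM_t^{1/2}$ converge to a positive semidefinite $N_\infty$, and $\wedge^kV_{t+1}^\top=N_t\wedge^kV_t^\top$. Thus $\limsup_t\|\wedge^kV_t\|^{1/t}\le\|N_\infty\|$.

Suppose $N_\infty\ne0$, and let $\Pi'$ project onto its top eigenspace. For large $t$, the matrix $N_t$ preserves the cone $\|(I-\Pi')v\|\le\|\Pi'v\|$. On this cone it multiplies $\|\Pi'v\|$ by at least $\|N_\infty\|-2\|N_t-N_\infty\|$. Since $\wedge^kV_t^\top$ is onto, its image contains nonzero vectors of the cone. This gives the matching lower bound, so
$$\prod_{j\le k}\lambda_j(\Sigma_t)^{1/t}\to\prod_{j\le k}\lambda_j(M_\infty).$$
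Taking ratios proves the claim up to and including the first zero eigenvalue of $M_\infty$. The remaining cases follow from the ordering of eigenvalues. ∎

**Distance from the nested regime.** Fix a view system and a matrix $\Sigma\succeq0$ of rank $r\ge1$. Let $L_k$ be the span of its top $\min(k,r)$ eigenvectors. Define
$$\eta=\max_{S:\,0<n_S<r}\sqrt{\frac{\lambda_{n_S+1}}{\lambda_{n_S}}},\qquad\theta=\min_{S:\,n_S>0}\ \min_{v\in L_{n_S},\,\|v\|=1}\|J_S^\top v\|,\qquad\epsilon=\frac\eta\theta.$$
An empty maximum is zero. The relevant spaces $L_{n_S}$ are unambiguous when $\eta<1$. Set $\epsilon=\infty$ if $\eta=1$ or $\theta=0$. Put $\epsilon_0=w_*^2/48$.

**Lemma A.7 (Local Contraction).** *Suppose $\epsilon(\Sigma)\le\epsilon_0$, and let primes refer to $T(\Sigma)$. Then:*

- *(a) $|\lambda_k'/\lambda_k-\pi_k|\le\epsilon$ for $k\le r$.*
- *(b) $\theta'\ge(1-3\epsilon/w_*)\theta$ and $\epsilon'\le(1-w_*/8)\epsilon$.*
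- *(c) If $r>s$, then $T(\Sigma)\preceq\Sigma^2/(\theta^2\lambda_s)$.*
- *(d) Replacing $\Sigma$ by a nonzero $(\Sigma-\gamma I)_+$ does not increase $\eta$ or decrease $\theta$.*

*Proof.* (a) Write $\Sigma=U\Lambda U^\top$ with $\Lambda$ of size $r$, and take $V=U\Lambda^{1/2}$. If $n_S\ge r$, then $\theta>0$ gives $P_S(V)=I$. If $0<k=n_S<r$, split $J_S^\top U=[A_1,A_2]$ and $\Lambda=\Lambda_1\oplus\Lambda_2$ after index $k$. We have $\|A_1^{-1}\|\le1/\theta$ and $\|A_2\|\le1$. The row space of $J_S^\top V$ is that of
$$\big[\,I,\ \Lambda_1^{-1/2}A_1^{-1}A_2\Lambda_2^{1/2}\,\big],$$
whose second block has norm at most $\epsilon$. Thus $\|P_S(V)-I_k\oplus0\|\le\epsilon$. Averaging gives $\|M(V)-\operatorname{diag}(\pi_j)\|\le\epsilon$, so
$$\operatorname{diag}((\pi_j-\epsilon)\lambda_j)\preceq\Lambda^{1/2}M(V)\Lambda^{1/2}\preceq\operatorname{diag}((\pi_j+\epsilon)\lambda_j).$$
Weyl monotonicity and (4) give (a). The lower bound is trivial when $\pi_k<\epsilon$.

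(b) We first record a general estimate. Suppose $\Sigma'\preceq\alpha\Sigma$, and let $\Pi,\Pi'$ project onto the respective top $k$ eigenspaces. From $\lambda_k'\Pi'\preceq\alpha\Sigma$ we obtain
$$\|(I-\Pi)\Pi'\|^2\le\alpha\lambda_{k+1}/\lambda_k'.\tag{9}$$
For $n_S=k$ and a unit vector $v\in\operatorname{ran}\Pi'$, the triangle inequality gives
$$\|J_S^\top v\|\ge\theta-2\|(I-\Pi)\Pi'\|.\tag{10}$$

Apply these with $\alpha=1$ and $0<k=n_S<r$. By (a), $\lambda_k'\ge w_*\lambda_k/2$, so the loss in (10) is at most $3\eta/w_*$. For $n_S\ge r$, the space $L_{n_S}$ is the range, which is unchanged. This proves the bound on $\theta'$.

For $0<k=n_S<r$, we also have $\pi_k-\pi_{k+1}\ge w_*$. Hence $(\pi_{k+1}+\epsilon)/(\pi_k-\epsilon)\le1-w_*/2$, and $\eta'\le(1-w_*/4)\eta$. Since $3\epsilon/w_*\le w_*/8$, the bound on $\epsilon'$ follows.

(c) For $n_S>0$, we have $J_S^\top\Sigma J_S\succeq\lambda_{n_S}A_1A_1^\top\succeq\lambda_s\theta^2I$. Substitute this into the definition of $T$.

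(d) Shrinkage keeps the eigenvectors and can only make each $L_k$ smaller. It does not increase the ratio $\lambda_{k+1}/\lambda_k$ of surviving eigenvalues. ∎

**Theorem A.8 (Corresponding to Theorem 3.2).** *The stated rates and lifetimes hold on an open set $\mathcal G$ of full measure.*

*Proof.* Let $\mathcal U=\{VV^\top:V\in\mathcal V\}$. Among positive semidefinite matrices of rank $c$, membership in $\mathcal U$ depends only on the range. Define $\mathcal G$ by three conditions on the chain with $\beta=0$:

- either $c=d$ or $\lambda_c(T(\Sigma_0))>\lambda_{c+1}(T(\Sigma_0))$;
- $\Sigma_1\in\mathcal U$;
- $\epsilon(\Sigma_{t_*})<\epsilon_0$ for some $t_*\ge1$.

**Part I: $\mathcal G$ is open and has full measure.** On $\mathcal U$, each $\Sigma_{SS}$ has constant rank, so $T$ is continuous. The function $\epsilon$ is continuous on $\mathcal U$ wherever it is finite. For fixed $t\ge1$, the matrix $\Sigma_t$ therefore lies in $\mathcal U$ and depends continuously on $(\Sigma_0,\beta)$ near any point of $\mathcal G\times\{0\}$. Hence $\mathcal G$ is open, and the third condition persists for small $\beta$.

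In spectral coordinates, Lebesgue measure on symmetric matrices is equivalent to Haar measure on eigenvectors times Lebesgue measure on eigenvalues. The analogous statement holds for singular value decompositions of $d\times c$ matrices. The conclusion of Lemma A.5 depends only on $VV^\top$. Consequently, for almost every $C\succ0$, the spectrum is simple and $\mathrm{Shr}_0(C)=VV^\top$, where $V\in\mathcal V$ has a nested limit. By Lemma A.3, this holds for $C=T(\Sigma_0)$ for almost every $\Sigma_0$.

For such data, Lemma A.6 gives $\lambda_k(\Sigma_t)^{1/t}\to\pi_k$. Thus $\eta_t\to0$ at least exponentially. It remains to show that $\theta_t$ decays more slowly.

Fix $S$ with $0<k=|S|<c$. The ratio $\det(\Sigma_{t+1})_{SS}/\det(\Sigma_t)_{SS}$ is the determinant of $M_t$ compressed to $\operatorname{ran}P_S(V_t)$. By nestedness it tends to $\pi_1\cdots\pi_k$. With $U$ the eigenvector matrix of $\Sigma_t$, the Cauchy–Binet formula now gives
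$$e^{o(t)}=\frac{\det(\Sigma_t)_{SS}}{\lambda_1(\Sigma_t)\cdots\lambda_k(\Sigma_t)}\le\det(U_{S,[k]})^2+\eta_t^2.$$
All singular values of $U_{S,[k]}$ are at most one, so the smallest is at least $e^{-o(t)}$. Masks with $|S|\ge c$ contribute a fixed positive number to the minimum defining $\theta_t$, because the range is constant. Hence $\theta_t\ge e^{-o(t)}$ and $\epsilon_t\to0$. So $\Sigma_0\in\mathcal G$.

**Part II: rates.** Fix $\Sigma_0\in\mathcal G$ and write $\lambda_k(t)=\lambda_k(\Sigma_t)$. After the first generation the rank constraint is inactive. For $\beta=0$ or small $\beta$, Lemma A.7(b,d) gives
$$\epsilon_t\le\epsilon_{t_*}(1-w_*/8)^{t-t_*},\qquad\theta_t\ge\theta_{t_*}/2\tag{11}$$
for $t\ge t_*$, as long as $\Sigma_t\ne0$. The second bound uses $\sum_t3\epsilon_t/w_*\le1/2$. By Lemma A.7(a), while $\lambda_k(t)>0$,
$$\lambda_k(t+1)=\big((\pi_k+e_t)\lambda_k(t)-\gamma\big)_+,\qquad|e_t|\le\epsilon_t.\tag{12}$$

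Let $\beta=0$. If $\pi_k>0$, the product $\prod_t(1+e_t/\pi_k)$ converges to a positive limit. This gives $\lambda_k(t)\sim a_k\pi_k^t$.

If $s<k\le c$, then (6), Lemma A.7(c) and the rate just proved for $\lambda_s$ give
$$\log\lambda_k(t+1)=2\log\lambda_k(t)+O(t).$$
Dividing by $2^{t+1}$ and summing yields $\log\lambda_k(t)=-b_k2^t+O(t)$. By (12), $t^{-1}\log\lambda_k(t)\to-\infty$, so $b_k>0$.

**Part III: lifetimes.** As $\gamma\downarrow0$, the value $\lambda_k(t_*)$ tends to its positive value in the chain with $\beta=0$.

Suppose $\pi_k>0$, and put $p_t=\prod_{j=t_*}^{t-1}(\pi_k+e_j)$. By (11), $p_t/\pi_k^{t-t_*}$ is bounded above and away from zero, uniformly in small $\gamma$. By (12), $\ell_k$ is the first $t$ for which
$$\gamma\sum_{j=t_*+1}^tp_j^{-1}\ge\lambda_k(t_*).$$
For $\pi_k<1$, the sum is of order $\pi_k^{-t}$, which gives the logarithmic lifetime.

For $\pi_k=1$, fix $\delta>0$. Choose $t_*$ large and then $\gamma$ small, so that $|p_j-1|\le\delta$ and $|\lambda_k(t_*)-a_k|\le\delta$. Letting $\gamma\to0$ and then $\delta\to0$ gives $\gamma\ell_k\to a_k$.

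Finally suppose $s<k\le c$. While component $k$ survives, put $y_t=\lambda_{s+1}(t)/\lambda_s(t)$ and $z_t=8y_t/(w_*\theta_{t_*}^2)$. Lemma A.7(a,c), the effect of shrinkage on ratios, and (11) give $z_{t+1}\le z_t^2$. Also $z_{t_*}\le8\epsilon_0^2/w_*\le1/2$. Therefore
$$\lambda_k(t)\le\lambda_1(0)\,2^{-2^{t-t_*}}.$$
Once this bound is at most $\gamma$, the component vanishes at the next step. This proves the upper bound on $\ell_k$.

For the lower bound, put $\alpha=q/\lambda_1(0)$ and $v_t=\alpha\lambda_k(t)/2$. By (6), $v_{t+1}\ge2v_t^2-\alpha\gamma/2$. Choose $b\in(0,1)$ with $v_{t_*}\ge b$ for all small $\gamma$. Induction gives $v_t\ge b^{2^{t-t_*}}$ as long as $b^{2^{t-t_*}}\ge\alpha\gamma/2$. Hence $\ell_k\ge\log_2\log(1/\gamma)-O(1)$. ∎

**Theorem A.9 (Corresponding to Theorem 3.3).** *The finite-budget chain has the stated exponents almost surely from every $\Sigma_1$ of rank $c\le B$.*

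*Proof.* The range of $\Sigma_t$ is almost surely constant. Hence so are the numbers $n_S=\operatorname{rank}(\Sigma_t)_{SS}$. In this proof, $\pi_k$ and $s$ refer to these dimensions. Put
$$m_k=\psi\big(\tfrac{B-k+1}2\big)-\log\tfrac B2=\mathbb E\log(\chi^2_{B-k+1}/B).$$
These numbers are strictly decreasing in $k$.

**Part I: reduction to a uniform positive probability.** At any time, write $\Sigma_t=VV^\top$. By (4), the future chain is $VA_jV^\top$, where $A_j$ is the chain on $\mathbb R^c$ for the views $V^\top\mathbb R^S$, started at $I$. Corresponding nonzero eigenvalues differ by factors between $\sigma_{\min}(V)^2$ and $\|V\|^2$, so the exponents agree.

It suffices to show that the chain started at $I$ has the claimed exponents with probability at least some $p_0>0$, uniformly over view systems with the given dimensions and weights. Indeed, the desired event then has conditional probability at least $p_0$ at every time. Lévy's zero–one law forces it to hold almost surely.

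Let $X_0$ be the first empirical second moment. Given $X_j$, write $X_j'=T(X_j)=U\Lambda U^\top$ and
$$X_{j+1}=U\Lambda^{1/2}\,\Xi_j\,\Lambda^{1/2}U^\top,$$
where $X_0,\Xi_0,\Xi_1,\dots$ are independent matrices as in (F4). Define
$$\xi_{j,k}=\frac{\det(\Xi_j)_{[k]}}{\det(\Xi_j)_{[k-1]}},\qquad K_j=(2\operatorname{cond}\Xi_j)^c,\qquad\bar\eta(X)^2=\max_{k\le\min(s,c-1)}\frac{\lambda_{k+1}(X)}{\lambda_k(X)}.$$
Note that $\eta\le\bar\eta$. Also $\mathbb E\log K_j<\infty$, because $\operatorname{cond}\Xi\le(\operatorname{tr}\Xi)^c/\det\Xi$.

**Part II: one sampling step.** The largest eigenvalue of $\wedge^k(\Lambda^{1/2}\Xi_j\Lambda^{1/2})$ lies between its leading diagonal entry and its trace. For $k\le s$, this gives
$$1\le\frac{\prod_{i\le k}\lambda_i(X_{j+1})}{\det(\Xi_j)_{[k]}\prod_{i\le k}\lambda_i(X_j')}\le1+K_j\bar\eta(X_j')^2.$$
Comparing consecutive values of $k$,
$$\Big|\log\frac{\lambda_k(X_{j+1})}{\lambda_k(X_j')}-\log\xi_{j,k}\Big|\le K_j\bar\eta(X_j')^2\qquad(k\le s).\tag{13}$$
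We also have $\lambda_c(\Xi_j)X_j'\preceq X_{j+1}\preceq\lambda_1(\Xi_j)X_j'$. Sampling therefore increases any eigenvalue ratio by a factor of at most $K_j$. By (9) and (10), it decreases $\theta$ by at most $2K_j\bar\eta(X_j')$.

**Part III: a favorable event.** The eigenbasis of $X_0$ is Haar distributed. Each mask's contribution to $\theta(X_0)$ is thus almost surely positive, and its law depends only on $n_S$ and $c$. A union bound gives $\theta_0>0$, independent of the views, with $\Pr(\theta(X_0)\ge2\theta_0)\ge1/2$. For any $\delta>0$, the event $\bar\eta(X_0)\le\delta$ is independent of this one. Its probability is positive and does not depend on the views.

Choose $\zeta>0$ with $3\zeta\le m_k-m_{k+1}$ for all $k<c$. By the strong law and the Borel–Cantelli lemma, there is $C_0\ge1$ such that, with probability at least $1/2$,
$$\prod_{i<j}\frac{\xi_{i,k+1}}{\xi_{i,k}}\le C_0e^{-2\zeta j},\qquad K_j\le C_0e^{\zeta j/2}\qquad(j\ge0,\ k<c).\tag{14}$$
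The intersection of these three independent events has probability at least some $p_0(\delta)>0$.

**Part IV: the chain stays in the nested regime.** On this intersection, for sufficiently small $\delta$, we claim that
$$\bar\eta(X_j)^2\le2C_0\delta^2e^{-2\zeta j},\qquad\theta(X_j)\ge\theta_0\qquad(j\ge0).\tag{15}$$
Implicit constants below are independent of time, $\delta$ and the views.

The claim holds at $j=0$. Suppose it holds for all $i\le j$. Then $\epsilon(X_i)=O(\delta e^{-\zeta i})\le\epsilon_0$, so Lemma A.7 applies and gives $\bar\eta(X_i')\le2\bar\eta(X_i)$. Combining that lemma with (13) yields
$$\log\frac{\lambda_k(X_{i+1})}{\lambda_k(X_i)}=\log\pi_k+\log\xi_{i,k}+O(\delta e^{-\zeta i/2})\qquad(k\le s).\tag{16}$$
For $k<s$, sum (16) and use $\pi_{k+1}\le\pi_k$ and (14). This gives
$$\frac{\lambda_{k+1}(X_{j+1})}{\lambda_k(X_{j+1})}\le C_0\delta^2e^{-2\zeta(j+1)}e^{O(\delta)}.$$
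If $s<c$, step $i$ multiplies $\lambda_{s+1}/\lambda_s$ by at most
$$2K_i\,\epsilon(X_i)/w_*=O(\delta e^{-\zeta i/2}),\tag{17}$$
which is at most $e^{-2\zeta}$ for small $\delta$. These two estimates give the first bound in (15) at time $j+1$. By Lemma A.7(b) and Part II, step $i$ decreases $\theta$ by $O(\delta e^{-\zeta i/2})$. Hence $\theta(X_{j+1})\ge2\theta_0-O(\delta)\ge\theta_0$, completing the induction.

For $k\le s$, equation (16) and the strong law now give the exponent $\log\pi_k+m_k$. The factors in (17) tend to zero, so every $k>s$ has exponent $-\infty$. By Lemma A.7(a), the matrices $X_j'$ have the same exponents as the $X_j$. Part I completes the proof. ∎
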